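# ON THE GAP BETWEEN WEAK AND STRONG CONVERGENCE OF INERTIAL PROXIMAL ALGORITHMS WITH A TIME SCALE AND HESSIAN-DRIVEN DAMPING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Tikhonov term is added to proximal algorithms because, without it, the iterates may converge only weakly. We determine how far this weak convergence is from strong convergence. Consider the inertial proximal algorithm of Bagy, Chbani and Riahi without its Tikhonov term, applied to a differentiable convex function that has a minimizer, with viscous damping $\alpha$ and a time scale satisfying $0<\beta_k\le\beta_{k+1}\le(1+\alpha)\beta_k$. For every bounded linear operator $A$, the total length of any $n$ disjoint increments of $(Ax_k)$ is at most $CR\sqrt n\,\|A\|_{(n)}$. Here $R$ measures the initial data, $\|A\|_{(n)}$ is the supremum of the Hilbert–Schmidt norms of $A$ on subspaces of dimension at most $n$, and $C$ depends only on the ratio of the Hessian damping to $\beta_0$. In infinite dimension, this order is optimal for every $A$ and every $n$. In particular, each coordinate of the iterates makes $\mathcal O(R^2/\varepsilon^2)$ jumps of size $\varepsilon$, whatever the function and the dimension. The same estimates hold, with absolute constants, for the proximal point algorithm in convex minimization with nonsummable steps, for Nesterov's method, and for the means in Baillon's nonlinear ergodic theorem. For maximal monotone operators, we characterize the time scales for which the proximal point algorithm admits such a uniform bound.

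**Keywords.** Convex optimization; Hessian-driven damping; Jump inequality; Proximal point algorithm; Time scaling; Weak convergence.

**2020 Mathematics Subject Classification.** 47H25, 47J25, 65K05, 90C25.

## 1. INTRODUCTION

Let $\mathcal H$ be a real Hilbert space, and let $f:\mathcal H\to\mathbb R$ be convex and continuously differentiable. We consider the problem
$$\min\{f(x):x\in\mathcal H\},\tag{1.1}$$
and assume that $S:=\operatorname{argmin}f\neq\emptyset$.

For a maximal monotone operator $T$ that has a zero, such as $T=\nabla f$, Martinet's proximal point algorithm [1] reads
$$x_{k+1}=(I+\lambda_kT)^{-1}(x_k).\tag{PPA}$$
Rockafellar [2] proved its weak convergence for steps bounded away from zero. Güler [3] showed that strong convergence can fail, even for a subdifferential. A standard remedy is a vanishing Tikhonov regularization; see [4, 5] for inertial dynamics and [6] for explicit algorithms. In this direction, Bagy, Chbani and Riahi [7] studied the scheme
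$$x_{k+1}-2x_k+x_{k-1}+\alpha(x_{k+1}-x_k)+\delta\big[\nabla f(x_{k+1})-\nabla f(x_k)\big]+\beta_k\nabla f(x_{k+1})+cx_{k+1}=0,\tag{1.2}$$
where we have absorbed the time step into the parameters. For $c\ge\alpha^2$, a gradient that is Lipschitz on bounded sets, and a regular time scale $(\beta_k)$ of superlinear but subgeometric growth, they obtained strong convergence to the minimizer of least norm.

Without a Tikhonov term, the general theorems give weak convergence; see Alvarez [8] and Chambolle and Dossal [9]. For Nesterov's method [10] and FISTA [11] with their original parameters, convergence of the iterates was established only recently; see Jang and Ryu [12] and Boţ, Fadili and Nguyen [13]. These results identify cluster points, and do not estimate how the iterates settle down.

No rate for the iterates can be uniform in $f$, even on the real line, because multiplying $f$ by a small constant delays the motion at will. One can still ask *how many times* the iterates move by a given amount. For ergodic means of linear contractions, this is answered by the square function inequality of Jones, Ostrovskii and Rosenblatt [14]; see also [15]. For martingales, there is Lépingle's variational inequality [16].

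The nonlinear results that we know of for weakly convergent methods are of a different kind:

- Kohlenbach [17] obtained a rate of metastability for Baillon's ergodic theorem [18]. Such a rate locates a long interval on which the sequence is almost constant, but does not bound the number of jumps. For Fejér monotone sequences, rates of metastability were given under compactness in [19].
- In $\mathbb R^d$, bounded convex gradient curves and proximal sequences have finite length, with bounds that grow at least exponentially in $d$ [20, 21].
- For Nesterov's flow, the length can be infinite [22].

**Our contribution:** We give a sharp quantitative form of weak convergence for (1.2) with $c=0$. This measures the defect that the Tikhonov term is meant to repair. The algorithm is the following.

> **(IPATH): Inertial Proximal Algorithm with Time scale and Hessian damping.**
>
> Choose $\alpha>0$, $\delta\ge0$ and $x_{-1},x_0\in\mathcal H$. For $k\ge0$, set $\lambda_k=\frac{\delta+\beta_k}{1+\alpha}$ and
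> $$y_k=x_k+\tfrac1{1+\alpha}\big(x_k-x_{k-1}+\delta\nabla f(x_k)\big),\qquad x_{k+1}=\operatorname{prox}_{\lambda_kf}(y_k).$$

We call $\Delta_i=x_{l_i}-x_{k_i}$, $1\le i\le n$, *disjoint increments* if $0\le k_1\le l_1\le k_2\le\dots\le l_n$. For a bounded linear operator $A$ from $\mathcal H$ into a Hilbert space, set
$$V_n(Ax):=\sup\sum_{i=1}^n\|A\Delta_i\|,\qquad \|A\|_{(n)}:=\sup\Big(\sum_j\|Ae_j\|^2\Big)^{1/2}.$$
The first supremum runs over families of $n$ disjoint increments; it is Chanturiya's modulus of variation [23]. The second runs over orthonormal families of at most $n$ vectors. We write $N_\varepsilon(Ax)$ for the largest number of disjoint increments with $\|A\Delta_i\|\ge\varepsilon$, and call these increments *$\varepsilon$-jumps*.

Suppose that $0<\beta_k\le\beta_{k+1}\le(1+\alpha)\beta_k$, and let $R$ be the size of the initial data, defined in (2.1). Our main result is that, for every $A$ and every $n$,
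$$\frac1{10}\sqrt n\,\|A\|_{(n)}\ \le\ \sup_{f,\,x_{-1},\,x_0}\frac{V_n(Ax)}R\ \le\ 8\sqrt{1+\frac{2\delta}{\beta_0}}\ \sqrt n\,\|A\|_{(n)},\tag{1.3}$$
where the lower bound requires $\dim\mathcal H=\infty$.

For $A=I$ in infinite dimension, the order is $n$, which is a finite form of Güler's phenomenon. For $A=\langle\cdot,v\rangle$ with $\|v\|=1$, the order is $\sqrt n$, so there are $\mathcal O(R^2/\varepsilon^2)$ jumps in each direction. In $\mathbb R^d$, there are $\mathcal O(dR^2/\varepsilon^2)$ jumps in norm.

The main idea is to test all past increments against a *later iterate*, and then to estimate a Gram matrix. This uses neither compactness nor Opial's lemma, and it applies to other methods. For example, FISTA in $\mathbb R^d$ makes at most $16d\operatorname{dist}(x_0,S)^2/\varepsilon^2$ jumps of size $\varepsilon$ during its entire run.

Section 2 contains the energy estimates. Section 3 proves the upper bound in (1.3) by a general criterion. Section 4 applies this criterion to three other cases. Section 5 constructs the examples that give the lower bounds.

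## 2. ESTIMATION OF THE LYAPUNOV ENERGY SEQUENCES

In Sections 2 and 3, our hypotheses on (IPATH) are
$$f\text{ is convex and of class }C^1,\qquad S\ne\emptyset;\tag{$\mathbf H_0$}$$
$$\alpha>0,\quad\delta\ge0,\quad 0<\beta_k\le\beta_{k+1}\le(1+\alpha)\beta_k\quad(k\ge0).\tag{$\mathbf H_1$}$$
The time scales of [7] satisfy $(\mathbf H_1)$ from some index on. We normalize $\min f=0$ and write
$$f_k=f(x_k),\quad g_k=\nabla f(x_k),\quad v_k=x_k-x_{k-1},\quad p_k=\frac{v_k+\delta g_k}\alpha,\quad u_k=x_k+p_k,$$
$$a_k=\frac{\beta_k}\alpha,\qquad b_k=\frac{a_k+\delta}\alpha,\qquad r_k=a_k-\frac{a_{k+1}-a_k}\alpha .$$
By $(\mathbf H_1)$, the sequence $(b_k)$ is nondecreasing and $0\le r_k\le a_k$. Set
$$R:=\operatorname{dist}(x_0,S)+\big(\|p_0\|^2+2b_0f_0\big)^{1/2},\qquad\mu:=1+\frac{2\delta}{\beta_0}.\tag{2.1}$$
Equation (1.2) with $c=0$ gives
$$p_{k+1}-p_k=-v_{k+1}-a_kg_{k+1},\qquad u_{k+1}-u_k=-a_kg_{k+1}.\tag{2.2}$$

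We use two energies. The first is of the type used in [7], and the second is a discrete version of the mechanical energy of [24]:
$$E_k(z)=\frac{a_k}\alpha f_k+\frac12\|u_k-z\|^2,\qquad M_k=f_k+\frac{\|p_k\|^2}{2b_k}.$$

**Lemma 2.1.** *Let $z\in S$, and put $D_k=\langle g_k,x_k-z\rangle-f_k\ge0$. Then, for all $k\geq0$,*
$$E_{k+1}(z)+a_kD_{k+1}+r_kf_{k+1}+\frac{\delta a_k}\alpha\|g_{k+1}\|^2\le E_k(z),\tag{2.3}$$
$$M_{k+1}+\frac{a_k}{b_k^2}\|p_{k+1}\|^2\le M_k.\tag{2.4}$$

*Proof.* Convexity gives $\langle g_{k+1},v_{k+1}\rangle\ge f_{k+1}-f_k$. Hence, by (2.2),
$$\begin{aligned}\tfrac12\|u_{k+1}-z\|^2-\tfrac12\|u_k-z\|^2&\le-a_k\langle g_{k+1},u_{k+1}-z\rangle\\&\le-a_k\Big(f_{k+1}+D_{k+1}+\frac{f_{k+1}-f_k}\alpha+\frac\delta\alpha\|g_{k+1}\|^2\Big).\end{aligned}$$
Adding $(a_{k+1}f_{k+1}-a_kf_k)/\alpha$ yields (2.3). Similarly,
$$\begin{aligned}\tfrac12\|p_{k+1}\|^2-\tfrac12\|p_k\|^2&\le-\langle v_{k+1}+a_kg_{k+1},p_{k+1}\rangle\\&\le-b_k(f_{k+1}-f_k)-\frac1\alpha\big(\|v_{k+1}\|^2+a_k\delta\|g_{k+1}\|^2\big).\end{aligned}$$
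By the Cauchy–Schwarz inequality,
$$\alpha^2\|p_{k+1}\|^2\le\Big(1+\frac\delta{a_k}\Big)\big(\|v_{k+1}\|^2+a_k\delta\|g_{k+1}\|^2\big).$$
Since $1+\delta/a_k=\alpha b_k/a_k$, we obtain
$$\tfrac12\|p_{k+1}\|^2-\tfrac12\|p_k\|^2+b_k(f_{k+1}-f_k)\le-\frac{a_k}{b_k}\|p_{k+1}\|^2.$$
Dividing by $b_k$ and using $b_{k+1}\ge b_k$ gives (2.4). □

For the rest of this section, $z$ is the projection of $x_0$ onto $S$.

**Lemma 2.2.** *For all $m\ge0$,*
$$\|u_m-z\|\le R,\qquad\|x_m-z\|\le R,\qquad\Big(\sum_{k<m}a_k\Big)f_m\le4R^2.$$

*Proof.* We have $E_0(z)\le R^2/2$. Thus (2.3) gives $\|u_m-z\|\le R$, together with
$$\frac{a_m}\alpha f_m\le\frac{R^2}2,\qquad\sum_{k\ge0}\big(a_kD_{k+1}+r_kf_{k+1}\big)\le\frac{R^2}2.\tag{2.5}$$
The definition of $u_{k+1}$ can be written as
$$(1+\alpha)(x_{k+1}-z)+\delta g_{k+1}=(x_k-z)+\alpha(u_{k+1}-z).$$
Take the inner product with $x_{k+1}-z$ and use $\langle g_{k+1},x_{k+1}-z\rangle\ge0$. This gives $(1+\alpha)\|x_{k+1}-z\|\le\|x_k-z\|+\alpha R$, and the second claim follows by induction.

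In particular, $\|p_k\|\le2R$. By (2.4), we also have $\frac\delta\alpha f_k\le b_0M_0\le R^2/2$. Therefore
$$b_kM_k=\frac{a_k}\alpha f_k+\frac\delta\alpha f_k+\frac12\|p_k\|^2\le3R^2.\tag{2.6}$$
For any $W\ge b_k$, inequality (2.4) and $r_k\le a_k$ imply
$$(W+r_k)M_{k+1}\le WM_k+r_kf_{k+1}.\tag{2.7}$$

Put $\rho_k=\sum_{i<k}r_i$, and let $j$ be the largest index in $\{0,\dots,m\}$ with $\rho_j\le b_j$. It exists because $\rho_0=0$. For $j\le k\le m$, the weights $W_k=b_j+\rho_k-\rho_j$ satisfy $W_k\ge\max(\rho_k,b_k)$. Summing (2.7) with these weights, and using (2.5) and (2.6), we find
$$\rho_mf_m\le W_mM_m\le b_jM_j+\frac{R^2}2\le\frac72R^2.$$
Since $\sum_{k<m}a_k\le\rho_m+a_m/\alpha$, the last claim follows from (2.5). □

The next estimate is the key step. The length of the orbit up to time $m$ may be large, but its total variation against the vector $x_m-z$ is uniformly bounded.

**Theorem 2.1.** *Under $(\mathbf H_0)$ and $(\mathbf H_1)$, for every $m\ge0$,*
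$$\|x_m-z\|^2+\sum_{k<m}\big|\langle x_{k+1}-x_k,x_m-z\rangle\big|\le13\mu R^2.$$

*Proof.* Fix $m$, and put $h=x_m-z$ and $\gamma_k=\langle g_{k+1},h\rangle$. By convexity,
$$\gamma_k=\langle g_{k+1},x_m-x_{k+1}\rangle+f_{k+1}+D_{k+1}\le f_m+D_{k+1},$$
and the right-hand side is nonnegative. Using $|\gamma|=2\gamma^+-\gamma$, then (2.2), Lemma 2.2 and (2.5), we obtain
$$\sum_{k<m}a_k|\gamma_k|\le2f_m\sum_{k<m}a_k+2\sum_{k<m}a_kD_{k+1}+\langle u_m-u_0,h\rangle\le11R^2.$$
The algorithm can be written as
$$(1+\alpha)v_{k+1}=v_k+\delta g_k-(\beta_k+\delta)g_{k+1},\qquad\text{with }v_0+\delta g_0=\alpha p_0.$$
Take inner products with $h$, pass to absolute values, and sum over $k<m$. Since $\beta_k+2\delta\le\mu\alpha a_k$, this gives
$$\alpha\sum_{k<m}|\langle v_{k+1},h\rangle|\le\alpha|\langle p_0,h\rangle|+\sum_{k<m}(\beta_k+2\delta)|\gamma_k|\le\alpha R^2+11\alpha\mu R^2.$$
It remains to divide by $\alpha$ and add $\|h\|^2\le R^2$. □

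## 3. QUANTITATIVE WEAK CONVERGENCE OF (IPATH)

We first state a criterion that involves no algorithm.

**Lemma 3.1.** *Let $(x_k)$ be any sequence in $\mathcal H$. Suppose that there are $z\in\mathcal H$ and $K\ge0$ such that*
$$\|x_m-z\|^2+\sum_{k<m}\big|\langle x_{k+1}-x_k,x_m-z\rangle\big|\le K\quad\text{for all }m\ge0.\tag{3.1}$$
*Then:*

*i) $V_n(Ax)\le2\sqrt{Kn}\,\|A\|_{(n)}$ for every bounded linear operator $A$ and every $n$.*

*ii) If $A$ is Hilbert–Schmidt, then $N_\varepsilon(Ax)\le4K\|A\|_{HS}^2/\varepsilon^2$. In any family of disjoint increments, the $i$-th largest of the numbers $\|A\Delta_j\|$ is at most $2\|A\|_{HS}\sqrt{K/i}$.*

*iii) The sequence $(x_k)$ converges weakly.*

*Proof.* i) Let $\Delta_i=x_{l_i}-x_{k_i}$, $1\le i\le n$, be disjoint increments, and fix $j$. The intervals $[k_i,l_i]$ with $i<j$ do not overlap and lie in $[0,k_j]$. So (3.1) gives
$$\|x_m-z\|^2+\sum_{i<j}|\langle\Delta_i,x_m-z\rangle|\le K\qquad\text{for }m=k_j\text{ and for }m=l_j.$$
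Writing $\Delta_j=(x_{l_j}-z)-(x_{k_j}-z)$, we deduce that
$$\|\Delta_j\|^2+2\sum_{i<j}|\langle\Delta_i,\Delta_j\rangle|\le4K.$$
Sum over $j$. By symmetry of the Gram matrix,
$$\sum_{i,j=1}^n|\langle\Delta_i,\Delta_j\rangle|\le4Kn.\tag{3.2}$$

Choose vectors $\omega_i$ with $\|\omega_i\|\le1$ and $\|A\Delta_i\|=\langle A\Delta_i,\omega_i\rangle$. Let $(e_l)$ be an orthonormal basis of the span of the $\Delta_i$; it has at most $n$ elements. The Cauchy–Schwarz inequality gives
$$\sum_i\|A\Delta_i\|=\sum_l\Big\langle Ae_l,\sum_i\langle\Delta_i,e_l\rangle\omega_i\Big\rangle\le\|A\|_{(n)}\Big(\sum_{i,j}\langle\Delta_i,\Delta_j\rangle\langle\omega_i,\omega_j\rangle\Big)^{1/2}.$$
Now apply (3.2).

ii) If $i$ disjoint increments all satisfy $\|A\Delta_j\|\ge\varepsilon$, then i) gives $i\varepsilon\le2\sqrt{Ki}\,\|A\|_{HS}$. Both claims follow.

iii) For each $v\in\mathcal H$ and each $\varepsilon>0$, the sequence $\langle x_k,v\rangle$ has finitely many $\varepsilon$-jumps, so it is a Cauchy sequence. Since $(x_k)$ is bounded, it converges weakly. □

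**Theorem 3.1.** *Suppose $(\mathbf H_0)$ and $(\mathbf H_1)$. Let $(x_k)$ be generated by (IPATH), and let $R,\mu$ be given by (2.1). Then, for every bounded linear operator $A$ and every $n\ge1$,*
$$V_n(Ax)\le8\sqrt\mu\,R\,\sqrt n\,\|A\|_{(n)}.$$
*Moreover:*

*i) For every unit vector $v$, the sequence $\langle x_k,v\rangle$ has at most $52\mu R^2/\varepsilon^2$ jumps of size $\varepsilon$.*

*ii) If $P$ is an orthogonal projection of rank $d$, then $N_\varepsilon(Px)\le52\mu dR^2/\varepsilon^2$. This includes $P=I$ when $\mathcal H=\mathbb R^d$.*

*iii) For every unit vector $v$, every family of $n$ disjoint increments and every $r>2$,*
$$\sum_{i=1}^n|\langle\Delta_i,v\rangle|^r\le(52\mu R^2)^{r/2}\sum_{i\ge1}i^{-r/2},\qquad\sum_{i=1}^n\langle\Delta_i,v\rangle^2\le52\mu R^2(1+\ln n).$$

*iv) The sequences $(x_k)$ and $(u_k)$ converge weakly to the same point of $S$.*

*Proof.* By Theorem 2.1, Lemma 3.1 applies with $K=13\mu R^2$. This proves the main estimate, assertions i)–iii), and the weak convergence of $(x_k)$ to some $\bar x$. Lemma 2.2 gives $f_k\to0$, so $\bar x\in S$ by weak lower semicontinuity. Finally, $v_k\rightharpoonup0$, and $\delta g_k\to0$ by (2.3). Hence $u_k\rightharpoonup\bar x$. □

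## 4. OTHER PARTICULAR CASES OF THE CRITERION

We check (3.1) for three further classes of methods, using the following observation.

**Lemma 4.1.** *Let $(x_k)$ and $(u_k)$ satisfy $u_0=x_0$, $x_{k+1}\in[x_k,u_{k+1}]$ and $\|u_k-z\|\le R$ for all $k$. Suppose that*
$$\sum_{k<m}\langle u_k-u_{k+1},x_m-z\rangle^+\le QR^2\quad\text{for all }m.\tag{4.1}$$
*Then (3.1) holds with $K=(2Q+3)R^2$.*

*Proof.* By convexity, $h=x_m-z$ has norm at most $R$. The identity $|\gamma|=2\gamma^+-\gamma$ gives
$$\sum_{k<m}|\langle u_{k+1}-u_k,h\rangle|\le2QR^2+\langle u_m-u_0,h\rangle\le(2Q+2)R^2.$$
Since $x_{k+1}\in[x_k,u_{k+1}]$,
$$\begin{aligned}|\langle x_{k+1}-x_k,h\rangle|+|\langle u_{k+1}-x_{k+1},h\rangle|&=|\langle u_{k+1}-x_k,h\rangle|\\&\le|\langle u_{k+1}-u_k,h\rangle|+|\langle u_k-x_k,h\rangle|.\end{aligned}$$
Sum over $k<m$, use $u_0=x_0$, and add $\|h\|^2\le R^2$. □

### 4.1. Case of the proximal gradient method and Nesterov's method

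Let $F=f+\psi$, where $\nabla f$ is $L$-Lipschitz and $\psi$ is proper, convex and lower semicontinuous. Assume that $\operatorname{argmin}F\ne\emptyset$. Consider
$$x_{k+1}=\operatorname{prox}_{\lambda_k\psi}\big(y_k-\lambda_k\nabla f(y_k)\big),\qquad\lambda_k>0,\quad\lambda_kL\le1,$$
with one of the following choices.

- **(PG):** $y_k=x_k$. For $f=0$, this is (PPA) for $T=\partial\psi$ with arbitrary steps.
- **(FISTA):** $\lambda_k=\lambda$, $y_0=x_0$ and $y_k=x_k+\frac{t_k-1}{t_{k+1}}(x_k-x_{k-1})$ for $k\ge1$, where $t_0=0$ and $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$. For $\psi=0$, this is Nesterov's method.

**Proposition 4.1.** *For both methods, (3.1) holds with $K=4R^2$, where $R=\operatorname{dist}(x_0,\operatorname{argmin}F)$. In particular,*
$$V_n(Ax)\le4R\sqrt n\,\|A\|_{(n)},\qquad N_\varepsilon(Ax)\le16R^2\|A\|_{HS}^2/\varepsilon^2.$$

*Proof.* Normalize $\min F=0$. The point $x_{k+1}$ minimizes the $\lambda_k^{-1}$-strongly convex function
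$$\psi+f(y_k)+\langle\nabla f(y_k),\cdot-y_k\rangle+\frac{\|\cdot-y_k\|^2}{2\lambda_k},$$
which lies between $F$ and $F+\|\cdot-y_k\|^2/(2\lambda_k)$. This gives the classical inequality [11]
$$F(x_{k+1})+\frac{\|x_{k+1}-y\|^2}{2\lambda_k}\le F(y)+\frac{\|y_k-y\|^2}{2\lambda_k}\qquad(y\in\mathcal H).\tag{4.2}$$

For (PG), set $u_k=x_k$ and $\Gamma_k=\sum_{i<k}\lambda_i$. For (FISTA), set $u_0=x_0$, $u_{k+1}=x_k+t_{k+1}(x_{k+1}-x_k)$ and $\Gamma_k=\lambda t_k^2$. In both cases $x_{k+1}\in[x_k,u_{k+1}]$. We claim that
$$E_k(w):=\Gamma_k\big(F(x_k)-F(w)\big)+\tfrac12\|u_k-w\|^2$$
is nonincreasing for *every* $w\in\operatorname{dom}F$. Its first term is understood to be zero when $k=0$.

For (PG), take $y=x_k$ in (4.2) to see that $F(x_k)$ is nonincreasing, and then take $y=w$. For (FISTA), write $t=t_{k+1}$ and take $y=(1-1/t)x_k+w/t$. Then
$$x_{k+1}-y=\frac{u_{k+1}-w}t,\qquad y_k-y=\frac{u_k-w}t.$$
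Multiply (4.2) by $\lambda t^2$, and use the convexity of $F$ and $t^2-t=t_k^2$. This proves the claim.

Let $z$ be the projection of $x_0$ onto $\operatorname{argmin}F$. The claim with $w=z$ gives $\|u_k-z\|\le R$ and $\Gamma_kF(x_k)\le R^2/2$. For $m\ge1$ and $h=x_m-z$, we have
$$E_k(x_m)=E_k(z)-\Gamma_kF(x_m)-\langle u_k-z,h\rangle+\tfrac12\|h\|^2.$$
The claim with $w=x_m$ therefore reads
$$\langle u_k-u_{k+1},h\rangle\le E_k(z)-E_{k+1}(z)+(\Gamma_{k+1}-\Gamma_k)F(x_m).$$
The right-hand side is nonnegative. Its sum over $k<m$ equals $E_0(z)-\frac12\|u_m-z\|^2\le R^2/2$. Thus Lemma 4.1 applies with $Q=1/2$. □

### 4.2. Case of a maximal monotone operator

For general monotone operators, the time scale decides whether a uniform bound exists. For positive steps $(\lambda_k)$, put
$$\kappa_m=\frac{\sum_{k<m}\lambda_k}{\big(\sum_{k<m}\lambda_k^2\big)^{1/2}},\qquad\kappa=\sup_{m\ge1}\kappa_m\in[1,+\infty].$$

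**Proposition 4.2.** *Consider (PPA) for a maximal monotone operator $T$ with $T^{-1}(0)\ne\emptyset$, and let $R=\operatorname{dist}(x_0,T^{-1}(0))$.*

*i) If $\kappa<\infty$, then (3.1) holds with $K=8\kappa R^2$. Hence $V_n(Ax)\le6\sqrt\kappa\,R\sqrt n\,\|A\|_{(n)}$.*

*ii) If $\kappa=\infty$, then the number of jumps of size $1$ of a coordinate has no bound independent of $T$, even for linear operators on $\mathbb R^2$ with $R=1$.*

*Proof.* i) Let $z$ be the zero of $T$ nearest to $x_0$. Put $g_{k+1}=(x_k-x_{k+1})/\lambda_k\in Tx_{k+1}$ and $D_k=\langle g_k,x_k-z\rangle\ge0$. Then
$$\|x_k-z\|^2-\|x_{k+1}-z\|^2=2\lambda_kD_{k+1}+\lambda_k^2\|g_{k+1}\|^2.\tag{4.3}$$
As in [25], monotonicity gives $\langle g_{k+1}-g_k,g_{k+1}\rangle\le0$, so $\|g_k\|$ is nonincreasing. Summing (4.3), we get $\|g_m\|\sum_{k<m}\lambda_k\le\kappa R$. By monotonicity again,
$$\langle g_{k+1},x_m-z\rangle\le\langle g_m,x_m-x_{k+1}\rangle+D_{k+1}\le2R\|g_m\|+D_{k+1}.$$
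Hence (4.1) holds with $u_k=x_k$ and $Q=2\kappa+\frac12$. Finally, $2Q+3\le8\kappa$.

ii) Identify $\mathbb R^2$ with $\mathbb C$, and fix $m$. Take $x_0=1$ and $Tx=\mathrm i\omega x$, where $\omega=(\sum_{k<m}\lambda_k^2)^{-1/2}$. For $k\le m$,
$$|x_k|^2=\prod_{j<k}(1+\lambda_j^2\omega^2)^{-1}\ge e^{-1}.$$
Step $j<m$ turns the iterate clockwise through the angle $\arctan(\lambda_j\omega)\in[\pi\lambda_j\omega/4,\pi/4]$. The accumulated angle therefore comes within $\pi/8$ of $l\pi$ for each integer $0\le l\le\kappa_m/4$. Since $e^{-1/2}\cos(\pi/8)>1/2$, the real part has at least $\lfloor\kappa_m/4\rfloor$ jumps of size $1$. □

For $\lambda_k=\ell^k$ with $\ell>1$, one finds $\kappa^2=(\ell+1)/(\ell-1)$. If $(\lambda_k)$ is nondecreasing and $\lambda_{k+1}/\lambda_k\to1$, then $\kappa_m^2\ge\lambda_{m-1}^{-1}\sum_{k<m}\lambda_k\to\infty$. Thus, among the scales $k^r\ln^qk$ and $e^{\gamma k^r}$ considered in [7], only the geometric one gives a uniform bound for monotone operators.

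### 4.3. Case of nonlinear ergodic means

**Proposition 4.3.** *Let $U$ be a nonexpansive self-map of a closed convex set $C\subset\mathcal H$, with $\operatorname{Fix}U\neq\emptyset$. For $x_0\in C$, put*
$$x_m=\frac1{m+1}\sum_{k=0}^mU^kx_0,\qquad R=\operatorname{dist}(x_0,\operatorname{Fix}U).$$
*Then (3.1) holds with $K=8R^2$. In particular, $V_n(Ax)\le6R\sqrt n\,\|A\|_{(n)}$, and $\langle x_m,v\rangle$ has at most $32R^2/\varepsilon^2$ jumps of size $\varepsilon$ for every unit vector $v$.*

*Proof.* Let $z$ be the fixed point nearest to $x_0$, and let $u_k=U^kx_0$. Then $\|u_k-z\|$ is nonincreasing and $x_{k+1}\in[x_k,u_{k+1}]$. Since $\|u_{k+1}-u_{j+1}\|\le\|u_k-u_j\|$,
$$\begin{aligned}\|u_{k+1}-x_m\|^2-\|u_k-x_m\|^2&=\frac1{m+1}\sum_{j=0}^m\big(\|u_{k+1}-u_j\|^2-\|u_k-u_j\|^2\big)\\&\le\frac{\|u_{k+1}-u_0\|^2}{m+1}\le\frac{4R^2}{m+1}.\end{aligned}$$
It follows that
$$2\langle u_k-u_{k+1},x_m-z\rangle\le\|u_k-z\|^2-\|u_{k+1}-z\|^2+\frac{4R^2}{m+1}.$$
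The right-hand side is nonnegative, so (4.1) holds with $Q=5/2$. □

## 5. EXTREMAL EXAMPLES

In this section, $\dim\mathcal H=\infty$. We fix one of the following methods, together with its parameters, and define $R$ as in the corresponding upper bound:

- (IPATH) under $(\mathbf H_1)$, with $x_{-1}=x_0$;
- (PPA) for $T=\nabla f$, with $\sum_k\lambda_k=\infty$;
- Nesterov's method;
- the ergodic means of $U=\operatorname{prox}_f$.

Our objective functions are finite sums
$$f(x)=\frac12\sum_l\theta_l\min\big(\langle\nu_l,x\rangle,0\big)^2,\qquad\|\nu_l\|=1,\quad\theta_l\ge0.\tag{5.1}$$
They are convex, and $\min f=f(0)=0$. Their gradients have Lipschitz constant at most $\sum_l\theta_l$, which will be as small as we wish.

On these functions, each method has an auxiliary sequence $(u_k)$, and weights $\Gamma_k\ge0$ independent of $f$, with the following properties.

**(P1)** For $z\in S$, the energy $E_k(z)=\Gamma_kf(x_k)+\frac12\|u_k-z\|^2$ is nonincreasing.

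**(P2)** The iterates converge in norm to some $\bar x\in S$. For every $m$, this limit belongs to the closed convex hull of $\{u_k:k\ge m\}$.

**(P3)** For fixed $k$, the points $x_k$ and $u_k$ depend continuously on $(\theta_l)$. They equal $x_0$ when $f=0$.

Property (P3) is immediate from the recursions. Property (P1) was proved above; for the ergodic means, take $\Gamma_k=0$. Weak convergence to a minimizer follows from Theorem 3.1 and from the proof of Proposition 4.1, and it passes to ergodic means. The convergence is in norm because the iterates stay in the finite-dimensional space $x_0+\operatorname{span}\{\nu_l\}$. The convex hull property follows from $u_k\rightharpoonup\bar x$, except for Nesterov's method. There it follows from $\Gamma_k\to\infty$ and
$$\Gamma_kx_k=\sum_{i=1}^k(\Gamma_i-\Gamma_{i-1})u_i.$$

The idea of making an orbit follow a curve on the sphere comes from Hundal's counterexample for alternating projections [26]. The next lemma achieves this using only (P1)–(P3).

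**Lemma 5.1.** *Let $y_0,\dots,y_J$ be unit vectors with pairwise positive inner products and $y_{j-1}\ne y_j$. Suppose that*
$$\langle y_{j-1},y_j\rangle\langle y_j,y_l\rangle\ge\langle y_{j-1},y_l\rangle\qquad(1\le j<l\le J).\tag{5.2}$$
*For every $\eta\in\,]0,1[$, there are a function (5.1) with $\sum_l\theta_l<\eta$ and times $0=k_0<\dots<k_J$ such that the orbit from $x_0=y_0$ satisfies $\|x_{k_j}-y_j\|<\eta$ for all $j$.*

*Proof.* **Step 1: the curve.** Join consecutive points $y_j$ by shortest arcs of the unit sphere. Each arc has length less than $\pi/2$. Every forward tangent of the arc ending at $y_j$ is a nonnegative combination of
$$y_j\qquad\text{and}\qquad\langle y_{j-1},y_j\rangle y_j-y_{j-1}.$$
By (5.2), such a tangent has nonnegative inner product with each $y_l$, $l\ge j$, and hence with every point of the later arcs. The same holds for the later points of its own arc.

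Divide each arc into $M$ equal parts, where $16J/M<\eta^2$. List the division points in order as $q_0,\dots,q_{JM}$. For $i\ge1$, let $\nu_i$ be the forward unit tangent at $q_i$ of the arc arriving there. Then
$$\langle\nu_i,q_i\rangle=0,\qquad\langle\nu_i,q_l\rangle\ge0\quad(l\ge i).$$
We shall choose positive numbers $\theta_1,\theta_2,\dots$ successively. Let $f^i$ be the sum (5.1) over $l\le i$, with $f^0=0$. Denote its set of minimizers by $S_i$, and the limit of its orbit by $\bar x_i$. Thus $q_l\in S_i$ for all $l\ge i$.

**Step 2: the limit energy.** For $z\in S_i$, let $\mathcal E_i(z)=\lim_k2E_k(z)$, computed along the orbit of $f^i$. For $z,z'\in S_i$, we have
$$\mathcal E_i(z)\ge\|\bar x_i-z\|^2,\qquad\mathcal E_i(z')-\mathcal E_i(z)=\|\bar x_i-z'\|^2-\|\bar x_i-z\|^2.\tag{5.3}$$
Indeed, the closed ball with center $z$ and squared radius $2E_m(z)$ contains every $u_k$ with $k\ge m$. By (P2), it contains $\bar x_i$, which proves the inequality. Next, $2E_k(z')-2E_k(z)$ is the value at $u_k$ of the continuous affine function $u\mapsto\|u-z'\|^2-\|u-z\|^2$. These values converge, and by (P2) their limit is the value at $\bar x_i$.

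**Step 3: the induction.** Put $d_i=\mathcal E_i(q_i)^{1/2}$, so that $d_0=0$ and $\|\bar x_i-q_i\|\le d_i$. Suppose that $d_i\le1$, and let $h\le2/M$ be the angle between $q_i$ and $q_{i+1}$. By (5.3),
$$\mathcal E_i(q_{i+1})\le d_i^2-2\langle\bar x_i-q_i,q_{i+1}-q_i\rangle+h^2.$$
If $q_i$ is the first point of an arc, the middle term is at most $2h$. Otherwise,
$$q_{i+1}-q_i=(\sin h)\nu_i-(1-\cos h)q_i,\qquad\langle\bar x_i-q_i,\nu_i\rangle\ge0,$$
the inequality holding because $\bar x_i\in S_i$. In that case the middle term is at most $2(1-\cos h)\le h^2$.

Take a time $k$ at which $2E_k(q_{i+1})<\mathcal E_i(q_{i+1})+h^2$ along the orbit of $f^i$. By (P3), this strict inequality persists along the orbit of $f^{i+1}$ if $\theta_{i+1}>0$ is small enough. Since $q_{i+1}\in S_{i+1}$, property (P1) then gives
$$d_{i+1}^2\le\mathcal E_i(q_{i+1})+h^2.$$
Along one arc, $d_i^2$ therefore increases by at most $2h+3Mh^2\le16/M$. By induction, $d_i<\eta$ for all $i$.

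Whenever $q_i=y_j$ with $j\ge1$, use (P2) to select $k_j>k_{j-1}$ with $\|x_{k_j}-y_j\|<\eta$ along the orbit of $f^i$. Choose each subsequent $\theta_l$ small enough to preserve the finitely many strict inequalities already selected, and to keep $\sum_l\theta_l<\eta$. The function $f^{JM}$ has the required properties. □

We now construct curves with prescribed excursions.

**Lemma 5.2.** *Let $A$ be a bounded linear operator. Let $w_1,\dots,w_N\in\mathcal H$ and $\tau_1,\dots,\tau_N>0$ satisfy $Aw_i\ne0$, $\|w_i\|\le1/4$ and*
$$0\le\langle w_i,w_j\rangle\le\tau_i\,e^{-4(\tau_i+\dots+\tau_j)}\qquad(i\le j).\tag{5.4}$$
*Then some function (5.1) has an orbit with $R>0$ and with disjoint increments satisfying*
$$\|A\Delta_i\|\ge\tfrac9{10}R\,\|Aw_i\|\qquad(1\le i\le N).$$

*Proof.* Take mutually orthogonal vectors $\zeta_1,\dots,\zeta_{2N}\in\mathbb R^{2N}$ with $\|\zeta_{2i-1}\|^2=\|\zeta_{2i}\|^2=\tau_i$. Put $\zeta_0=\xi_0=0$ and $\xi_j=\xi_{j-1}+\zeta_{j-1}+\zeta_j$. For $1\le j<l$,
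$$\xi_l-\xi_j=\zeta_j+2\sum_{j<m<l}\zeta_m+\zeta_l,\qquad\langle\xi_j-\xi_{j-1},\xi_l-\xi_j\rangle=\|\zeta_j\|^2.$$
The Gaussian kernel $G(j,l)=\exp(-\frac12\|\xi_j-\xi_l\|^2)$ therefore satisfies
$$G(j-1,j)\,G(j,l)=e^{\|\zeta_j\|^2}G(j-1,l)\qquad(1\le j<l),\tag{5.5}$$
$$G(2i-1,2j-1)\ge e^{-4(\tau_i+\dots+\tau_j)}\qquad(i<j).\tag{5.6}$$

Gaussian kernels are positive semidefinite, so there are unit vectors $\Phi_0,\dots,\Phi_{2N}$ with Gram matrix $G$. Since $\dim\mathcal H=\infty$, we can choose them in $\mathcal H$, orthogonal to all the vectors $w_i$ and $A^*Aw_i$. Set
$$Y_{2i}=\Phi_{2i},\qquad Y_{2i-1}=\Phi_{2i-1}+w_i,\qquad y_j=Y_j/\|Y_j\|.$$
All inner products of the $y_j$ are positive, and $\langle y_{j-1},y_j\rangle\le G(j-1,j)<1$.

Let $j\in\{2i-1,2i\}$ and $l>j$. By (5.5),
$$\langle Y_{j-1},Y_j\rangle\langle Y_j,Y_l\rangle\ge(1+\tau_i)\,G(j-1,l).$$
If $j=2i-1$, then $\|Y_j\|^2\le1+\tau_i$ and $\langle Y_{j-1},Y_l\rangle=G(j-1,l)$. If $j=2i$, then $\|Y_j\|=1$, and (5.4) and (5.6) give $\langle Y_{j-1},Y_l\rangle\le(1+\tau_i)G(j-1,l)$. In both cases,
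$$\langle Y_{j-1},Y_j\rangle\langle Y_j,Y_l\rangle\ge\|Y_j\|^2\langle Y_{j-1},Y_l\rangle,$$
which is (5.2).

Since $Aw_i$ is orthogonal to every $A\Phi_j$,
$$\|A(y_{2i-1}-y_{2i-2})\|\ge\frac{\|Aw_i\|}{\sqrt{1+\|w_i\|^2}}\ge\frac4{\sqrt{17}}\|Aw_i\|.$$
Apply Lemma 5.1, and take $\Delta_i=x_{k_{2i-1}}-x_{k_{2i-2}}$. We have $0\in S$, $\|x_0\|=1$ and $\sum_l\theta_l<\eta$, so $R\le1+o(1)$ as $\eta\to0$. Since $4/\sqrt{17}>9/10$, the desired inequalities hold for small $\eta$. The orbit is then nonconstant, so $R>0$. □

**Theorem 5.1.** *Let $\dim\mathcal H=\infty$, and fix one of the four methods listed above. Each of the following properties holds for some orbit with $R>0$ of some convex function with Lipschitz gradient and a minimizer.*

*i) Given a bounded linear operator $A\ne0$ and $n\ge1$,*
$$V_n(Ax)\ge\tfrac1{10}R\sqrt n\,\|A\|_{(n)}.$$

*ii) Given an orthogonal projection $P$ of rank $d\ge1$ and an integer $m\ge1$, one has $N_\varepsilon(Px)\ge dm$ for $\varepsilon=R/(5\sqrt m)$.*

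*iii) Given a unit vector $v$ and $n\ge1$, there are disjoint increments with $|\langle\Delta_i,v\rangle|\ge R/(5\sqrt i)$ for $1\le i\le n$. In particular,*
$$\sum_{i=1}^n\langle\Delta_i,v\rangle^2\ge\frac{R^2}{25}\ln(n+1).$$

*Proof.* Let $(e_j)$ be a finite orthonormal family, and let $m_j$ be positive integers. Form a list $(w_i)$ whose $j$-th block consists of $m_j$ copies of $e_j/(4\sqrt{m_j})$. Put $\tau_i=1/(4m_j)$ on that block. Condition (5.4) holds within a block because $1/16\le e^{-1}/4$. It holds between blocks by orthogonality.

i) Choose at most $n$ orthonormal vectors with $Ae_j\ne0$ and
$$\sigma:=\Big(\sum_j\|Ae_j\|^2\Big)^{1/2}\ge\tfrac9{10}\|A\|_{(n)}.$$
Take $m_j=\lceil n\|Ae_j\|^2/\sigma^2\rceil$, so that $n\le\sum_jm_j\le2n$. Lemma 5.2 provides disjoint increments with
$$\sum_i\|A\Delta_i\|\ge\frac{9R}{40}\sum_j\sqrt{m_j}\,\|Ae_j\|\ge\frac{9R}{40}\sqrt n\,\sigma.$$
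The $n$ largest terms carry at least half of this sum. The claim follows because $81/800>1/10$.

ii) Take an orthonormal basis of the range of $P$, let $m_j=m$ for all $j$, and apply Lemma 5.2 with $A=P$.

iii) Take $A=\langle\cdot,v\rangle$, $w_i=v/(4\sqrt i)$ and $\tau_i=1/(8i)$. For $i\le j$, we have $\sum_{l=i}^j1/l\le1+\ln(j/i)$. Hence
$$\tau_ie^{-4(\tau_i+\dots+\tau_j)}\ge\frac{e^{-1/2}}{8\sqrt{ij}}\ge\frac1{16\sqrt{ij}}=\langle w_i,w_j\rangle,$$
and Lemma 5.2 applies. □

Theorems 3.1 and 5.1 prove (1.3). Part iii) of Theorem 5.1 shows that neither the restriction $r>2$ nor the logarithm can be removed from Theorem 3.1 iii). It also shows that the square function inequality of [14] fails for nonlinear ergodic means, even in a single direction, although the corresponding jump inequality holds in every direction.

**Remark 5.1.** Two questions are not settled here. The order $dR^2/\varepsilon^2$ is shown to be optimal for projections of rank $d$ in infinite dimension, but not for orbits contained in $\mathbb R^d$. Also, our upper bound for (1.2) is proved for $c=0$, and we do not know whether it holds with a constant that is uniform in $c>0$.
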